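# Solving Non-Convex Quadratic Programs to High Accuracy Faster than by KKT Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT conditions turn a quadratic program (QP) with $n$ non-negative variables into a mixed-integer linear program with $n$ binary variables. To our knowledge, nothing essentially better than trying all $2^n$ values was known in the worst case, even on the simplex and even for a tolerance of $n^{-3}$. We give a randomized algorithm that solves every QP with a bounded feasible set to relative accuracy $\epsilon$ in time $2^{\,n-\Omega(n/\log^5(n/\epsilon))}$, up to a polynomial factor. No assumption is made on the Hessian, the constraints, or their conditioning. For every inverse-polynomial tolerance, the saving over enumeration is a factor $2^{\Omega(n/\log^5 n)}$. The same bound holds for testing copositivity with margin $\epsilon$.

The algorithm solves only linear systems and linear programs. Its analysis shows that the second-order optimality conditions, which the mixed-integer formulation ignores, make the binary variables of a local minimizer partly predictable. We do not obtain a faster exact algorithm.

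## 1 Introduction

*Quadratic programming* (QP) is the problem of minimizing a quadratic function over a polyhedron. One negative eigenvalue already makes it NP-hard (Pardalos and Vavasis 1991), also on the simplex (Chen and Xia 2026). Here, we are interested in the worst-case time needed to solve a general non-convex QP globally.

Xia et al. (2020), building on Giannessi and Tomasin (1973), reformulate a QP with $n$ non-negative variables as a mixed-integer linear program (MILP). It has one binary variable for each complementarity constraint of the Karush-Kuhn-Tucker (KKT) system. On standard QPs, that is, QPs over the simplex, this approach is very fast in their experiments. Its worst-case guarantee is that of complete enumeration, namely $2^n$ linear programs. This raises the question of whether all $2^n$ complementarity patterns must be examined.

In this paper, we show that they need not be, unless the tolerance is exponentially small in a power of $n$. Accuracy $\epsilon$, relative to the range of the objective, can be reached by solving about $2^{\,n-\Omega(n/\log^5(n/\epsilon))}$ linear programs (Theorem 1). The saving is superpolynomial even for $\epsilon=2^{-n^{1/6}}$. Exponential time cannot be avoided for $\epsilon=n^{-3}$ under the randomized exponential time hypothesis, because this accuracy determines the stability number of a graph (Motzkin and Straus 1965, Impagliazzo et al. 2001).

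To obtain the result, we fix most of the binary variables at random, relax the others, and minimize an auxiliary linear objective. This finds a given KKT point more often than pure guessing does, provided that the signs of its reduced costs can be predicted with some bias (Proposition 1). For a general KKT point no such prediction is possible. At a non-degenerate local minimizer, however, the Hessian is positive definite on the support. We follow the pivots of its Cholesky factorization, taken in random order, and show that one of three things happens.

- The pivots distinguish the indices in the support from the other indices. Then the support can be guessed directly.
- The last pivots decay. Then an objective with a short description has biased reduced costs.
- The last pivots do not decay. Then a suitably scaled random objective predicts the signs of its own reduced costs.

We end this section with a short review of related work. Other finite methods based on the KKT conditions were given by Chen and Burer (2012) and Gondzio and Yıldırım (2021). They also have no worst-case guarantee beyond enumeration. The supports of the strict local minimizers of a standard QP form an antichain, which saves only a factor of order $\sqrt n$. There can be about $1.49^n$ such minimizers (see Bomze et al. 2018).

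Better bounds are known under restrictions. Concave QPs can be solved by listing vertices, whose number is limited by the upper bound theorem (McMullen 1970). For a fixed number of negative eigenvalues, accuracy $\epsilon$ can be reached in time polynomial in $1/\epsilon$ (Vavasis 1992, Del Pia 2026). For standard QPs, the grid of Bomze and de Klerk (2002) has about $\binom{n+1/\epsilon}{n}$ points, which exceeds $2^n$ once $\epsilon\le 1/n$.

Several of our tools are borrowed. Proposition 1 is in the spirit of the random sampling of Clarkson and Shor (1989) and of Seidel's (1995) proof of the asymptotic upper bound theorem. Proposition 3 uses a continuous form of the isolation lemma (Mulmuley et al. 1987). The sequential biasing in Section 3.2 is a familiar device (see, e.g., Etesami et al. 2020). The link between stalled pivots and weak correlations resembles correlation rounding (Barak et al. 2011). The main new step is the variance identity (6), which ties the three cases together.

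The rest of the paper is organized as follows. In Section 2, we state the results and reduce QP to a sampling problem. In Section 3, we solve the sampling problem. In Section 4, we discuss what remains open.

## 2 Solution approach for non-convex QPs

We consider the problem
$$\mathrm{QP}:\qquad \min\ q(x)=\tfrac12x^\top Hx+f^\top x\quad\text{s.t.}\quad Ax=b,\ \ x\ge0,$$
where $x\in\mathbb R^n$, the matrix $H$ is symmetric, and the data are rational with encoding length $L$. We assume only that the feasible set $F$ is non-empty and bounded. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, logarithms are natural, and $\operatorname{avg}$ denotes an arithmetic mean.

**Definition 1.** A point $x\in F$ is *$\epsilon$-approximate* if $q(x)-\min_Fq\le\epsilon\,(\max_Fq-\min_Fq)$.

**Theorem 1.** *There are an absolute constant $c>0$ and a randomized algorithm that, given QP and a rational $\epsilon\in(0,\frac12]$, returns an $\epsilon$-approximate point with probability at least $2/3$. It uses polynomial space. Up to a factor polynomial in $L$ and the encoding length of $\epsilon$, its running time is*
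$$2^{\,n-cn/\log^5(n/\epsilon)}.$$

### 2.1 Linear programs over the KKT polyhedron

We first treat the problem over the orthant,
$$\mathrm{OQP}(Q,d):\qquad\min\ \tfrac12x^\top Qx+d^\top x\quad\text{s.t.}\quad x\ge0,$$
with $Q$ symmetric. Its KKT points are the points of
$$\Pi=\{(x,\lambda):\ \lambda=Qx+d,\ x\ge0,\ \lambda\ge0\}$$
that satisfy $x^\top\lambda=0$. Fixing the $i$th binary variable of the MILP reformulation adds either $x_i=0$ or $\lambda_i=0$ to $\Pi$.

Given $w\in\mathbb R^n$ and $\theta\in[0,\frac12]^n$, the procedure $\mathrm{LP}(w,\theta)$ treats the indices independently. With probability $\theta_i$ it leaves $i$ *free*. Otherwise it adds one of the two equations, chosen by a fair coin. It then minimizes $w^\top x$ over the resulting face of $\Pi$ and returns the support of an optimal $x$, if there is one.

Let $(x^*,\lambda^*)$ be a KKT point. Let $S$ be the support of $x^*$ and $T$ its complement, and suppose that $Q_{SS}$ is nonsingular. Every $w$ can then be written uniquely as
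$$w=Q\alpha+\beta,\qquad \alpha_T=0,\quad\beta_S=0.$$
We call the entries of $\alpha+\beta$ the *reduced costs* of $w$. Set $\sigma_i=1$ if the $i$th reduced cost is positive, and $\sigma_i=-1$ otherwise.

**Proposition 1.** *The procedure $\mathrm{LP}(w,\theta)$ returns $S$ with probability at least*
$$2^{-n}\prod_{i}(1+\theta_i\sigma_i)\ \ge\ 2^{-n}\exp\Big(\sum_i(\theta_i\sigma_i-\theta_i^2)\Big).$$

*Proof.* On $\Pi$ we have
$$w^\top x=-\alpha^\top d+\sum_{i\in S}\alpha_i\lambda_i+\sum_{j\in T}\beta_jx_j.$$
Suppose that every added equation belongs to the system $\lambda_S=0,\ x_T=0$, and that every free index has a positive reduced cost. Then each optimal solution satisfies this whole system, so it equals $x^*$. Index $i$ meets the requirement with probability $(1+\theta_i\sigma_i)/2$. Finally, $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$. ∎

### 2.2 Regular local minimizers

As the following example shows, first-order conditions alone do not allow any gain.

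**Example 1.** For $Q=-I$ and $d=(1,\dots,1)^\top$, every point of $\{0,1\}^n$ is a strictly complementary KKT point. No procedure can return each of them with probability larger than $2^{-n}$.

We therefore restrict attention to points that satisfy the second-order conditions with a margin.

**Definition 2.** Let $\kappa\ge\max\{n,2\}$. A KKT point $x^*$ of $\mathrm{OQP}(Q,d)$ is *$\kappa$-regular* if
$$\|Q\|,\|d\|\le\kappa,\qquad Q_{SS}\succeq I/\kappa,\qquad x_i^*\ge1/\kappa\ \ (i\in S),\qquad\lambda^*_j\ge1/\kappa\ \ (j\in T).$$

Such a point is a strict local minimizer. It is determined by its support through $x_S^*=-Q_{SS}^{-1}d_S$, and it satisfies $\|x^*\|\le\kappa^2$ and $\|\lambda^*\|\le2\kappa^3$.

**Theorem 2.** *There are an absolute constant $c_0>0$ and a randomized polynomial-time algorithm with the following property. Given rational $Q$, $d$ and $\kappa$, it returns the support of each $\kappa$-regular point with probability at least*
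$$c_0\,n^{-1}\,2^{-n+c_0n/\log^5\kappa}.$$

Theorem 2 is proved in Section 3. Both there and below, we use that regular points survive small changes of the data.

**Proposition 2.** *Let $x^*$ be $\kappa$-regular, let $Q'$ be symmetric, and let $\|Q'-Q\|,\|d'-d\|\le\nu\le\kappa^{-5}/20$. Then $\mathrm{OQP}(Q',d')$ has a $2\kappa$-regular point $x'$ with the same support, and $\|x'-x^*\|\le4\kappa^3\nu$.*

*Proof.* We have $Q'_{SS}\succeq I/(2\kappa)$. Put $x'_S=-(Q'_{SS})^{-1}d'_S$ and $x'_T=0$. The vector $(Q'-Q)x^*+d'-d$ has norm at most $2\kappa^2\nu$. Hence $\|x'-x^*\|\le4\kappa^3\nu$ and $\|Q'x'+d'-\lambda^*\|\le10\kappa^4\nu$. Both bounds are at most $1/(2\kappa)$. ∎

### 2.3 General quadratic programming

Next, we show that regularity can always be arranged, with a value of $\kappa$ that does not depend on the data. We may assume that $q$ is not constant on $F$.

**Proposition 3.** *In randomized polynomial time one can compute a problem $\mathrm{OQP}(Q,d)$ with at most $n$ variables, a number $\kappa=(n/\epsilon)^{O(1)}$, and a polynomial-time map $\pi$ from the orthant to $F$ such that the following holds. With probability at least $1/2$, there is a $\kappa$-regular point $x^*$ for which $\pi(x^*)$ is $\epsilon$-approximate.*

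*Proof.* **Normalization.** Delete the variables that vanish on $F$, and scale the others so that $\max_Fx_j=1$. Then $F\subseteq[0,1]^n$. The average $\bar x$ of $n$ maximizers, one for each variable, satisfies $\bar x_j\ge1/n$ for all $j$.

Let $P$ be the orthogonal projector onto $\ker A$. Multiply $PHP$ and $P(H\bar x+f)$ by a common positive factor, obtaining $\tilde H$ and $\tilde f$ whose largest entry in absolute value is $1$. On $F$, we may replace $q$ by
$$q_0(x)=\tilde f^\top(x-\bar x)+\tfrac12(x-\bar x)^\top\tilde H(x-\bar x).$$
The set $F$ contains $\bar x\pm u$ whenever $u\in\ker A$ and $\|u\|\le1/n$. So the range of $q_0$ on $F$ is at least $\max\{2\|\tilde f\|/n,\ \|\tilde H\|/(2n^2)\}\ge1/(2n^2)$. It therefore suffices to come within $\eta=\epsilon/(2n^2)$ of $q_*=\min_Fq_0$.

**Penalization.** For $x\ge0$ define
$$y=\bar x+P(x-\bar x),\qquad\rho=\|x-y\|,\qquad t=n\max\{0,-\min_jy_j\},\qquad\pi(x)=\frac{y+t\bar x}{1+t}.$$
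Then $t\le n\rho$, $\pi(x)\in F$, $q_0(x)=q_0(y)$, and $y-\bar x=(1+t)(\pi(x)-\bar x)$. Since $\|\pi(x)-\bar x\|_\infty\le1$, it follows that
$$|q_0(x)-q_0(\pi(x))|\le2n^3\rho+\tfrac12n^4\rho^2,\qquad\|x\|_\infty\le1+2n\rho.$$
With $M=6n^6/\eta$, the quadratic function $p(x)=q_0(x)+M\rho^2$ thus satisfies
$$p(x)\ge q_0(\pi(x))+\rho^2-\eta/4\qquad(x\ge0).\tag{1}$$
Write $p(x)=\frac12x^\top Qx+d_0^\top x+\text{const}$. Then $\|Q\|\le3M$ and $\|d_0\|\le4M\sqrt n$.

**Isolation.** Let $\delta=\eta/(4n)$, and let $\xi$ be uniform on $[0,\delta]^n$. By (1), the function $p(x)+\xi^\top x$ attains its minimum on the orthant. Comparing with an optimal point of $F$ shows that every minimizer has $p(x)\le q_*+\eta/4$. Hence it has $\rho\le1$ and $\|x\|_\infty\le3n$.

The optimal value is concave in $\xi$, and every minimizer is a supergradient. So the minimizer is unique for almost every $\xi$. Uniqueness forces $Q_{SS}\succ0$ on its support $S$.

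Fix all entries of $\xi$ except $\xi_i$. The coordinate $x_i$ of a minimizer is non-increasing in $\xi_i$. So there is a threshold $\xi_i^0$ with $x_i>0$ below it and $x_i=0$ above it. Above the threshold the set of minimizers does not change, which gives $\lambda_i\ge\xi_i-\xi_i^0$. Thus, for every $a>0$,
$$\Pr[x_i=0,\ \lambda_i<a]\le a/\delta.$$

In particular, the minimizer is almost surely unique and strictly complementary. At such a $\xi$, its support is locally constant, by compactness. Hence, for almost every $\xi$ with $x_i>0$,
$$-\partial x_i/\partial\xi_i=(Q_{SS}^{-1})_{ii}\ge1/(3M).$$
The integral of the absolute derivative of a monotone function is at most its variation. Therefore
$$\Pr[0<x_i<a]\le3Ma/\delta,\qquad\mathbb E\operatorname{tr}Q_{SS}^{-1}\le3n^2/\delta.$$
Take $a=\delta/(16nM)$. With probability at least $1/2$, we have $\operatorname{tr}Q_{SS}^{-1}\le12n^2/\delta$ and $x_i+\lambda_i\ge a$ for all $i$. The minimizer is then $(n/\epsilon)^{O(1)}$-regular.

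Finally, let $d=d_0+\xi'$, where $\xi'$ is $\xi$ rounded down to a sufficiently fine grid of width $(\epsilon/n)^{O(1)}$. Proposition 2 gives a regular point $x^*$ of $\mathrm{OQP}(Q,d)$ with $p(x^*)\le q_*+3\eta/4$. By (1), $q_0(\pi(x^*))\le q_*+\eta$. ∎

*Proof of Theorem 1.* In each round, apply Proposition 3 and then Theorem 2 to obtain a set $S$. If $Q_{SS}$ is nonsingular and the point $x_S=-Q_{SS}^{-1}d_S$, $x_T=0$ is non-negative, evaluate $q$ at $\pi(x)$. Keep the best point found. If $\wp$ is the probability bound in Theorem 2, then each round succeeds with probability at least $\wp/2$. So $\lceil4/\wp\rceil$ independent rounds suffice, and $\log\kappa=O(\log(n/\epsilon))$. ∎

### 2.4 Standard quadratic programming

If the entries of $H$ lie in $[-1,1]$, then the range of $x^\top Hx$ on the standard simplex is at most $2$. Theorem 1 with accuracy $\epsilon/4$ gives the following copositivity test.

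**Corollary 1.** *Let $H$ be symmetric with entries in $[-1,1]$, and suppose that $x^\top Hx\le-\epsilon$ at some point of the standard simplex. Then a vector $x\ge0$ with $x^\top Hx<0$ can be found with probability at least $2/3$ in time $2^{\,n-\Omega(n/\log^5(n/\epsilon))}$, up to a polynomial factor.*

**Remark 1.** Since probabilities add up to at most one, Theorem 2 also bounds the number of $\kappa$-regular local minimizers by $c_0^{-1}n\,2^{\,n-c_0n/\log^5\kappa}$.

## 3 Analysis of the sampling algorithm

In this section, we prove Theorem 2. The algorithm perturbs $Q$ slightly and then runs one of five samplers, chosen uniformly at random. Two of them are trivial and appear in Section 3.1. The others are given in Sections 3.2–3.4. None of them uses any information about the point sought.

Fix a $\kappa$-regular point with support $S$, and let $k=|S|$. We show that at least one sampler returns $S$ with the required probability.

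### 3.1 Pivots and parameters

For $Y\subseteq S$ and $j\notin Y$, define the *pivot*
$$V_j(Y)=Q_{jj}-Q_{jY}Q_{YY}^{-1}Q_{Yj}.$$
If $j\in S$, the pivot lies between the extreme eigenvalues of $Q_{SS}$. If $j\in T$, it may be negative. For $l\in S\setminus Y$ with $l\neq j$,
$$V_j(Y)-V_j(Y\cup\{l\})=\frac{(Q_{jl}-Q_{jY}Q_{YY}^{-1}Q_{Yl})^2}{V_l(Y)}\ge0.\tag{2}$$
For $Z\subsetneq Y\subseteq S$ and $j\in Z\cup T$, let
$$\Delta_j(Z,Y)=V_j(Z\setminus\{j\})-V_j(Y\setminus\{j\})\ge0.$$

**Perturbation.** We need these differences to be bounded away from zero. Let $\tau=\kappa^{-10}/40$ and $N=2n^4$. The algorithm adds to each pair $Q_{ij}=Q_{ji}$, $i<j$, an independent uniform element of $\{\tau,2\tau,\dots,N\tau\}$. By Proposition 2, the set $S$ is the support of a $2\kappa$-regular point of the new problem. From now on, $Q$, $x^*$ and $\lambda^*$ refer to that problem.

Call a pair $(Z,Y)$ *good* if $\Delta_j(Z,Y)\ge\tau^2/(8\kappa)$ for all $j\in Z\cup T$. To bound the probability of failure, fix $l\in Y\setminus Z$ and apply (2) with $Z\setminus\{j\}$ in place of $Y$. Given all other entries, at most one value of $Q_{jl}$ makes the bracket smaller than $\tau/2$ in absolute value. So a fixed pair fails to be good with probability at most $n/N$.

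There are at most $n^2$ choices for the sizes of $Z$ and $Y$. By Markov's inequality, the perturbed matrix has the following property with probability at least $1/2$:

$$\text{for all sizes, a uniformly random pair } Z\subsetneq Y\subseteq S\text{ of those sizes is good with probability at least }1-1/n.\tag{3}$$

We assume (3) in what follows.

**Parameters.** Let $R=\lceil C_1\log\kappa\rceil$. If $C_1$ is large enough, then $n$, $\|Q\|$, $\|d\|$ and $\|Q_{SS}^{-1}\|$ are at most $e^R$. Moreover, the interval $[e^{-R},e^R]$ contains

- all $x_i^*$ with $i\in S$ and all $\lambda_j^*$ with $j\in T$;
- all pivots $V_i(Y)$ with $i\in S$;
- all $\Delta_j(Z,Y)$ of good pairs.

Let $\operatorname{Log}y$ denote the logarithm of the point of this interval nearest to $y$. Put
$$\gamma=10^{-4},\qquad m=\lfloor c_1n/R^3\rfloor.$$
The absolute constants are chosen in this order: $c_1$ small, then $C_1$ large, then a further constant $C_2$ large.

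**Two trivial samplers.** The first returns a uniformly random set. This suffices when $n<C_2R^5$, provided that $c_0$ is small. The second picks a size uniformly and then a uniform set of that size. This suffices when $|k-n/2|>n/R^2$, because then $\binom nk\le2^ne^{-2n/R^4}$. So we assume that
$$n\ge C_2R^5\qquad\text{and}\qquad|k-n/2|\le n/R^2.$$
In particular, $k\ge0.4n$, and the ratios $R/m$ and $Rm/n$ are as small as we wish.

**Three statistics.** Let $i_1,\dots,i_k$ be a uniformly random ordering of $S$, and let $Y_t=\{i_1,\dots,i_t\}$. For $\ell\in\{1,m\}$ and $j\notin Y_t$, put
$$\psi_{t,\ell}(j)=\operatorname{Log}\big(V_j(Y_{t-\ell})-V_j(Y_t)\big).$$
Define
$$v_t=\mathbb E\log V_{i_{t+1}}(Y_t),\qquad s_{t,\ell}=\mathbb E\,\psi_{t,\ell}(i_{t+1}),\qquad r_{t,\ell}=\mathbb E\operatorname*{avg}_{j\in T}\psi_{t,\ell}(j).$$
These numbers lie in $[-R,R]$. By symmetry, $v_t=\mathbb E\log V_{i_k}(Y_t)$, so (2) shows that $v_t$ is non-increasing in $t$. Below, $\operatorname{avg}_t$ is taken over $t=k-m,\dots,k-1$.

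### 3.2 Sequential guessing

**Proposition 4.** *There is a sampler that returns $S$ with probability at least $\Omega(1/n)\,2^{-n}e^{\Omega(m/R^2)}$ whenever $|\operatorname{avg}_t(s_{t,\ell}-r_{t,\ell})|>\gamma$ for some $\ell\in\{1,m\}$.*

*Proof.* The sampler guesses $k$, $\ell$, and the sign of this average. Let $\vartheta=\pm\gamma/(16R^2)$ have that sign. It then picks distinct indices $i_1,\dots,i_k$ from $\{1,\dots,n\}$. The first $k-m$ are uniform. For $t\ge k-m$, it takes $i_{t+1}=j$ with probability
$$\frac{1+\vartheta\,(\psi_{t,\ell}(j)-\bar\psi_t)}{n-t}.$$
Here $\psi_{t,\ell}$ is computed from the indices picked so far, and $\bar\psi_t$ is its mean over the $n-t$ remaining indices. The sampler aborts if a matrix that it has to invert is singular.

Suppose that the guesses are correct. Summing over the orderings of $S$, the probability of returning $S$ is
$$\binom nk^{-1}\,\mathbb E\prod_{t=k-m}^{k-1}\Big(1+\vartheta\big(\psi_{t,\ell}(i_{t+1})-\bar\psi_t\big)\Big),$$
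where the expectation is over a uniform ordering of $S$.

The remaining indices are those of $T$ and at most $m$ others. So $\bar\psi_t$ differs from the mean over $T$ by at most $2Rm/|T|\le\gamma/2$. By Jensen's inequality and $\log(1+y)\ge y-y^2$, the logarithm of the expectation is at least
$$m\Big(\frac{|\vartheta|\gamma}2-4\vartheta^2R^2\Big)=\frac{\gamma^2m}{64R^2}.\qquad∎$$

### 3.3 Objectives with a short description

For $Z\subsetneq Y\subseteq S$ with $|S\setminus Z|\le2m$, define the *imbalance*
$$B(Z,Y)=\operatorname*{avg}_{i\in Z}\Big[\operatorname{Log}\Delta_i-\log V_i(Z\setminus\{i\})-\log V_i(Y\setminus\{i\})-2\log x_i^*\Big]-\operatorname*{avg}_{j\in T}\Big[\operatorname{Log}\Delta_j-2\log\lambda_j^*\Big],\tag{4}$$
where $\Delta_j=\Delta_j(Z,Y)$. Note that $|B(Z,Y)|\le8R$.

**Proposition 5.** *There is a sampler that returns $S$ with probability at least $2^{-n}e^{\Omega(n/R^2)}$ whenever some good pair with $|S\setminus Z|\le2m$ has $|B(Z,Y)|>\gamma$.*

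*Proof.* The sampler picks $2m$ coordinates uniformly. It then picks a vector $g$ supported on them and a scalar $\mu$, with all values uniform among the multiples of $2^{-13R}$ in $[-2^{6R},2^{6R}]$. It runs $\mathrm{LP}(g-\mu d,\theta)$ with every $\theta_i$ equal to $\gamma/(80R)$.

Each possible pair $(g,\mu)$ is drawn with probability $e^{-O(Rm)}=e^{-O(c_1n/R^2)}$. We show that one of these pairs satisfies
$$\sum_{i=1}^n\sigma_i\ge\frac{\gamma n}{40R}.\tag{5}$$
For that pair, Proposition 1 gains a factor $\exp(\gamma^2n/(80R)^2)$ over $2^{-n}$. This proves the claim when $c_1$ is small.

Pad matrices with zeros to size $n\times n$, and let $W=Q_{YY}^{-1}-Q_{ZZ}^{-1}$. Since $Q_{SS}\succ0$, the block inverse formula gives $W\succeq0$. The rows of $QW$ indexed by $Z$ vanish.

Let $\alpha$ be a centered Gaussian vector with covariance $W$. Define $g_S=(Q\alpha)_S$ and $g_T=0$. Then $g$ is supported on $S\setminus Z$, and $g=Q\alpha+\beta$ with $\beta_S=0$ and $\beta_T=-(Q\alpha)_T$. Using $(Q_{YY}^{-1})_{ii}=1/V_i(Y\setminus\{i\})$ and the definition of the pivots, we obtain
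$$\operatorname{Var}\alpha_i=\frac{\Delta_i}{V_i(Z\setminus\{i\})\,V_i(Y\setminus\{i\})}\quad(i\in Z),\qquad\operatorname{Var}\beta_j=\Delta_j\quad(j\in T).\tag{6}$$
Put $X_i=\log(\sqrt{\operatorname{Var}\alpha_i}/x_i^*)$ for $i\in Z$, and $X_j=\log(\sqrt{\operatorname{Var}\beta_j}/\lambda_j^*)$ for $j\in T$. As the pair is good, these numbers lie in $[-\frac52R,\frac52R]$, and
$$\operatorname*{avg}_ZX_i-\operatorname*{avg}_TX_j=\tfrac12B(Z,Y).$$

Let $\mu=e^u$, where $u$ is uniform on $[-4R,4R]$ and independent of $\alpha$. Since $-d=Qx^*-\lambda^*$, the reduced costs of $g-\mu d$ are $\alpha_i+\mu x_i^*$ on $S$ and $\beta_j-\mu\lambda_j^*$ on $T$. Let $\Phi(u)$ be the probability that a standard Gaussian has absolute value below $e^u$. Then
$$\mathbb E[\sigma_i\mid u]=\Phi(u-X_i)\quad(i\in Z),\qquad\mathbb E[\sigma_j\mid u]=-\Phi(u-X_j)\quad(j\in T).$$
For $|X|\le\frac52R$, the derivative of $\int_{-4R}^{4R}\Phi(u-X)\,du$ with respect to $X$ is $-1+O(e^{-R})$. Hence the random variable $D=\operatorname{avg}_Z\sigma_i+\operatorname{avg}_T\sigma_j$ satisfies
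$$\mathbb E D=-\frac{B(Z,Y)}{16R}+O(e^{-R}).$$

The standard deviations in (6) are at least $e^{-3R/2}$, and each entry of $g$ has variance at most $e^{3R}$. So, outside an event of probability $O(e^{-R})$, we have $\|g\|_\infty\le e^{4R}$ and all reduced costs on $Z\cup T$ have absolute value at least $e^{-4R}$. Since $|D|\le2$, some outcome has these properties and also $|D|\ge\gamma/(18R)$.

Round this $g$ and $\mu$ to the grid. The objective changes by at most $2e^{-8R}$ in norm. Each reduced cost therefore changes by at most $4e^{-6R}$, and no sign on $Z\cup T$ changes. Replacing $(g,\mu)$ by $(-g,-\mu)$ if necessary, we get $D\ge\gamma/(18R)$.

Both $|Z|$ and $|T|$ equal $n/2+O(n/R^2)$. Hence $\sum_i\sigma_i\ge nD/2-O(n/R^2)$, which gives (5). ∎

### 3.4 Scaled Gaussian objectives

**Proposition 6.** *There is a sampler that returns $S$ with probability at least $2^{-n}e^{m/2000}$ whenever $\operatorname{avg}_t(v_{k-m}-v_t)\le7\gamma$.*

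*Proof.* The sampler picks a uniform set $K$ of $m$ indices and fixes all other indices by fair coins. Let $Y$ be the set of indices at which it has imposed $\lambda_i=0$. It aborts if $Q_{YY}$ is singular. Otherwise it draws independent standard Gaussians $g_i$ for $i\in K$ and sets
$$w_i=g_i\sqrt{\max\{V_i(Y),e^{-R}\}},\qquad\theta_i=\tfrac1{20}\,\mathbf 1[g_i>0]\qquad(i\in K).$$
Outside $K$, it sets $w_i=\theta_i=0$. It then completes $\mathrm{LP}(w,\theta)$.

Fix $K$ and let $J=K\cap S$. If the first $n-m$ coins are correct, then $Y=S\setminus J$. By Proposition 1, the success probability is at least $2^{-n}\,\mathbb Ee^{\Psi}$, where
$$\Psi=\sum_{i\in K}(\theta_i\sigma_i-\theta_i^2)$$
is computed with this $Y$.

Let $C$ be the Schur complement of $Q_{YY}$ in $Q_{SS}$, scaled symmetrically to have unit diagonal. The reduced costs on $J$ have the same signs as the entries of $g'=C^{-1}g_J$. Let $h=-\log\det C$. Since $\operatorname{tr}C=|J|$,
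$$h=\sum_\nu(\nu-1-\log\nu),$$
where the sum is over the eigenvalues $\nu$ of $C$. Each term is at least $\frac12(1-\min\{\nu,1/\nu\})^2$.

We now change the law of $g_J$ to that of $\min\{C,I\}\zeta$, where $\zeta$ is a standard Gaussian vector and the minimum acts on eigenvalues. The other entries of $g$ keep their law and remain independent. The relative entropy of the new law with respect to the old one is
$$\sum_{\nu<1}\tfrac12(\nu^2-1-2\log\nu)\le2h.$$
Write $\mathbb E'$ and $\Pr'$ for the new law. Jensen's inequality gives $\log\mathbb Ee^\Psi\ge\mathbb E'\Psi-2h$.

*Indices in $J$.* Under the new law, $g'=\min\{I,C^{-1}\}\zeta$. Therefore
$$\mathbb E'\big(\|g_J-\zeta\|^2+\|g'-\zeta\|^2\big)=\sum_\nu(1-\min\{\nu,1/\nu\})^2\le2h.$$
If $g_ig_i'<0$, then either $|\zeta_i|\le\frac14$, which has probability below $0.2$, or $(g_i-\zeta_i)^2+(g_i'-\zeta_i)^2>\frac1{16}$. By symmetry and Markov's inequality,
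$$\sum_{i\in J}\mathbb E'\big[\mathbf 1[g_i>0]\,\sigma_i\big]=\sum_{i\in J}\Big(\tfrac12-{\Pr}'[g_ig_i'<0]\Big)\ge0.3|J|-32h.$$

*Indices in $K\cap T$.* The reduced cost of such an index $j$ is $w_j-(Q\alpha)_j$. The second term is symmetric and independent of $g_j$. Hence $\mathbb E'[\mathbf 1[g_j>0]\,\sigma_j]\ge0$.

Altogether,
$$\log\mathbb Ee^\Psi\ge0.015|J|-0.0025m-3.6h.\tag{7}$$

It remains to average over $K$. Given $|J|=a$, the set $J$ is distributed as $\{i_{k-a+1},\dots,i_k\}$. The determinant of a Schur complement is the product of the corresponding pivots. So the conditional mean of $h$ is
$$\sum_{t=k-a}^{k-1}(v_{k-a}-v_t)\le\sum_{t=k-m}^{k-1}(v_{k-m}-v_t)\le7\gamma m,$$
where we used that $v_t$ is non-increasing. The mean of $|J|$ is at least $0.4m$. Thus the mean of the right-hand side of (7) exceeds $m/2000$, and Jensen's inequality completes the proof. ∎

**Remark 2.** The samplers can be run with $O(n+R)$ bits of precision. In Proposition 4, rounding changes the probability of any output by at most $4^{-n}$. In Proposition 6, when $Y=S\setminus J$, each $g_i$ and each reduced cost on $K$ is a centered Gaussian of variance at least $e^{-O(R)}$. So rounding changes one of their signs with probability at most $4^{-n}$.

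### 3.5 Proof of Theorem 2

If Proposition 4 or Proposition 5 applies, we are done, because $m/R^2=\Omega(n/\log^5\kappa)$. Suppose that neither applies. We verify the hypothesis of Proposition 6.

Fix $\ell\in\{1,m\}$ and $t\in\{k-m,\dots,k-1\}$. Consider the random pair $Z=Y_{t+1-\ell}$, $Y=Y_{t+1}$. It satisfies $|S\setminus Z|\le2m$, and $|B(Z,Y)|\le\gamma$ whenever it is good. By (3),
$$|\mathbb E\,B(Z,Y)|\le\gamma+8R/n.$$

If $i$ is uniform in $Z$, then the triple $(Z\setminus\{i\},\,Y\setminus\{i\},\,i)$ has the same law as $(Y_{t-\ell},\,Y_t,\,i_{t+1})$. Taking expectations in (4) therefore gives
$$\mathbb E\,B(Z,Y)=s_{t,\ell}-r_{t+1,\ell}-v_{t-\ell}-v_t-z,$$
where
$$z=2\operatorname*{avg}_{i\in S}\log x_i^*-2\operatorname*{avg}_{j\in T}\log\lambda_j^*$$
depends on neither $t$ nor $\ell$.

Now average over $t$. Replacing $r_{t+1,\ell}$ by $r_{t,\ell}$ changes the average by at most $2R/m$. Since Proposition 4 does not apply, $|\operatorname{avg}_t(s_{t,\ell}-r_{t,\ell})|\le\gamma$. Hence
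$$\big|\operatorname{avg}_t(v_{t-\ell}+v_t)+z\big|\le3\gamma\qquad\text{for }\ell=1\text{ and }\ell=m.$$
Subtracting the two cases gives $\operatorname{avg}_t(v_{t-m}-v_{t-1})\le6\gamma$.

We have $v_{t-m}\ge v_{k-m}$ for every $t$ in the range, and $\operatorname{avg}_tv_{t-1}\le\operatorname{avg}_tv_t+2R/m$. Therefore $\operatorname{avg}_t(v_{k-m}-v_t)\le7\gamma$, and Proposition 6 applies. The perturbation and the choice of the sampler cost only a constant factor in the success probability. ∎

## 4 Conclusion

We have shown that every non-convex QP with a bounded feasible set can be solved to any inverse-polynomial accuracy while examining only a $2^{-\Omega(n/\log^5n)}$ fraction of the $2^n$ linear programs in its KKT reformulation. The gain comes from the positive definiteness of the Hessian on the optimal support. Example 1 shows that the sampling theorem fails without it.

The result falls short of an exact algorithm with running time $(2-\delta)^n$, for a fixed $\delta>0$, in two ways. First, the saving in the exponent is $n/\log^5n$ rather than linear in $n$. Second, it disappears when $\log(1/\epsilon)$ reaches the order of $n^{1/5}$, which in general is before an exact solution can be recovered. Both losses come from the range $R$ of scales that the variables, multipliers and pivots may occupy. Removing this dependence is the main open question.

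The bound also gives nothing new for box-constrained QPs, whose standard form has twice as many variables. It is a worst-case statement with unoptimized constants, and we make no claim about practical running times.

## References

Barak, B., P. Raghavendra, D. Steurer. 2011. Rounding semidefinite programming hierarchies via global correlation. *Proceedings of FOCS*, 472–481.

Bomze, I. M., E. de Klerk. 2002. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization* **24** 163–185.

Bomze, I. M., W. Schachinger, R. Ullrich. 2018. The complexity of simple models: a study of worst and typical hard cases for the standard quadratic optimization problem. *Mathematics of Operations Research* **43** 651–674.

Chen, J., S. Burer. 2012. Globally solving nonconvex quadratic programming problems via completely positive programming. *Mathematical Programming Computation* **4** 33–52.

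Chen, Y., Y. Xia. 2026. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731.

Clarkson, K. L., P. W. Shor. 1989. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* **4** 387–421.

Del Pia, A. 2026. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386.

Etesami, O., S. Mahloujifar, M. Mahmoody. 2020. Computational concentration of measure: optimal bounds, reductions, and more. *Proceedings of SODA*, 345–363.

Giannessi, F., E. Tomasin. 1973. Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. *Lecture Notes in Computer Science* **3** 437–449.

Gondzio, J., E. A. Yıldırım. 2021. Global solutions of nonconvex standard quadratic programs via mixed integer linear programming reformulations. *Journal of Global Optimization* **81** 293–321.

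Impagliazzo, R., R. Paturi, F. Zane. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63** 512–530.

McMullen, P. 1970. The maximum numbers of faces of a convex polytope. *Mathematika* **17** 179–184.

Motzkin, T. S., E. G. Straus. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* **17** 533–540.

Mulmuley, K., U. V. Vazirani, V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica* **7** 105–113.

Pardalos, P. M., S. A. Vavasis. 1991. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* **1** 15–22.

Seidel, R. 1995. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry* **5** 115–116.

Vavasis, S. A. 1992. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* **57** 279–311.

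Xia, W., J. C. Vera, L. F. Zuluaga. 2020. Globally solving nonconvex quadratic programs via linear integer programming techniques. *INFORMS Journal on Computing* **32** 40–56. arXiv:1511.02423.
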